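\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Federated Learning under Arbitrary Device Arrival and Departure: Optimal Warm Starts and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When devices join and leave a federated learning (FL) system, the training objective changes from session to session. The nonconvex convergence bound of Chang et al.\ pays an initialization gap in every session, and nothing in it forces this gap to shrink as the server gains experience. We determine how far a warm start can reduce the gap. Suppose that each session loss is a mixture of $d+1$ type losses, with weights that change arbitrarily. Starting each session from the best stored model reduces the effective gap over $S$ sessions from $\Delta$ to $O(\Delta S^{-2/(d+2)})$. The constant is absolute, and the guarantee holds for any session length and any training method. A tabulated version of the rule needs $O(S^{d/(d+2)})$ stored models and one loss evaluation per session. With $T$ gradient rounds per session, smoothness $\beta$ and noise $\sigma$, the average squared gradient norm is $O(\beta\Delta_S/T+\sigma\sqrt{\beta\Delta_S/T})$, where $\Delta_S$ is the effective gap. We prove a matching lower bound for randomized gradient methods with unlimited memory. It holds once the session length exceeds a fixed polynomial in $d$, the relative noise level and the gain $\Delta/\Delta_S$.
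\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a server trains a model by repeatedly averaging updates that devices compute on their own data~\cite{mcmahan}. In a wireless network the population of devices keeps changing, and the model should serve those currently present.

Chang et al.~\cite{chang} model this as $S$ sessions of $T$ rounds, each session having its own loss $F^{(s)}$. Their main theorem bounds the average squared gradient norm by a descent term and three terms for noise and local drift. With a constant learning rate, the descent term is proportional to
\begin{equation}\label{eq:gap}
\mathsf{Gap}_S\triangleq\frac1S\sum_{s=1}^S\Big[F^{(s)}(w^{(s,1)})-F^{(s)}(w^{(s,T+1)})\Big],
\end{equation}
where $w^{(s,1)}$ and $w^{(s,T+1)}$ are the first and last models of session $s$. They propose a warm start from stored models to reduce it. Their theorem takes the initial models as given, however, and their Remark~1 leaves the analysis of the warm start open.

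\textbf{Illustrative Example:} A cell serves two kinds of devices, in a proportion that jumps unpredictably and never repeats. If the last model is always carried over, the usual analysis charges up to one full training run per session. Keeping one model for each small interval of proportions reduces the total to $O(S^{1/2})$ runs. We show that $O(S^{1/3})$ runs suffice, and that at high accuracy this order is optimal.

\noindent\textbf{Question:} \emph{If arrivals and departures are arbitrary and the losses are nonconvex, how much can earlier sessions accelerate later ones, and which initialization achieves this?}

\textbf{Difference from Tracking:} Tracking bounds need consecutive objectives to be close. Here they may be far apart at every transition. There is also no continuous map from mixtures to solutions that could be interpolated, since two nearly identical sessions can end at unrelated stationary points.

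\subsection*{Summary of Contributions}
\begin{itemize}
\item We strengthen the main theorem of~\cite{chang} by replacing its descent term with an explicit quantity. For exact mixtures this quantity decays as $S^{-2/(d+2)}$ under every arrival pattern (Theorem~\ref{thm:main}). The initialization rule has no parameters.
\item We prove that the dependence on the number of sessions, the number of types and the heterogeneity of the type losses is optimal up to an absolute constant, for sufficiently long sessions (Theorem~\ref{thm:lower}).
\item We give a tabulated rule with the same guarantee, sublinear storage and no auxiliary training rounds. Its analysis holds on every sample path, whatever FL algorithm runs inside the sessions (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Related Works}
For a fixed objective, nonconvex FedAvg is analyzed in~\cite{scaffold,fednova}, and our one-round estimate follows these works. Flexible participation and nonstationary availability are studied in~\cite{ruan,xiang}. For changing objectives, the usual tool is a variation budget~\cite{besbes}, with nonconvex versions in~\cite{hmc,hallak}. Under arbitrary arrivals the variation can grow linearly in $S$, so such bounds do not improve as sessions accumulate.

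Choosing the stored model with the smallest loss is a familiar step in clustered FL~\cite{ifca} and in FL under concept drift~\cite{feddrift}. Our contribution is its rate and its optimality. The closest analysis that we know is by Deng et al.~\cite{deng}, who predict the minimizers of an arbitrary sequence of mixtures of $N$ losses with average regret $O(S^{-1/(N+1)})$. They need strong convexity, which makes the minimizer Lipschitz in the weights. Srinivas and Blum~\cite{blum} study online warm starts when the cost is the distance to a given solution of each instance. Neither setting covers nonconvex stationarity.

Our upper bound indexes a model by a combination of its mixture weights and its losses. This adapts an idea from the approximation of convex bodies by polytopes~\cite{dudley,bi}, where a boundary point is combined with its normal vector. A related square-root saving is known for solution paths of concavely parameterized problems~\cite{giesen}. Our stored models need not be approximate minimizers.

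Our lower bound uses zero-chains~\cite{carmon}, their probabilistic version~\cite{arjevani}, and random rotations~\cite{ws}. Hiding different links of a chain from different parties goes back to~\cite{as}. We hide links from different \emph{sessions}, which prevents a method from working ahead.

\section{System Model and Theoretical Analysis}
We describe the protocol in Sec.~\ref{sec:model} and state the convergence results in Sec.~\ref{sec:theory}.

\subsection{System Model}\label{sec:model}
The protocol is that of~\cite{chang}. Session $s\in\{1,\dots,S\}$ has a device set $\mathcal K^{(s)}$. Device $k$ holds a fraction $a_k^{(s)}$ of the data and has loss $F_k^{(s)}:\R^M\to\R$. The session loss is $F^{(s)}=\sum_k a_k^{(s)}F_k^{(s)}$. In round $t\in\{1,\dots,T\}$, every device starts from $w^{(s,t)}$ and takes $e$ stochastic gradient steps with learning rate $\eta$. The $a_k^{(s)}$-weighted average of the results is $w^{(s,t+1)}$.

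Let $\bar w^{(0)}$ be a default model and write $\bar w^{(s)}\triangleq w^{(s,T+1)}$. The \emph{least-loss rule} starts session $s$ from
\begin{equation}\label{eq:rule}
w^{(s,1)}\in\arg\min\big\{F^{(s)}(w): w\in\{\bar w^{(0)},\dots,\bar w^{(s-1)}\}\big\}.
\end{equation}
Section~\ref{sec:alg} shows how to avoid evaluating all stored models.

\subsection{Theoretical Analysis}\label{sec:theory}
Norms are Euclidean. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_k^{(s)}$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
There are $\zeta_1\ge1$ and $\zeta_2\ge0$ such that $\sum_k a_k^{(s)}\|\nabla F_k^{(s)}(w)\|^2\le\zeta_1\|\nabla F^{(s)}(w)\|^2+\zeta_2$ for all $s$ and $w$.
\end{assumption}

\begin{assumption}[Mini-Batch Noise]\label{as:noise}
Given the past, the stochastic gradients of a local step are unbiased, independent across devices, and have variance at most $(\sigma_k^{(s)})^2$. For all $s$, $\sum_k a_k^{(s)}(\sigma_k^{(s)})^2\le\sigma^2$ and $\sum_k (a_k^{(s)}\sigma_k^{(s)})^2\le\bar\sigma^2$.
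\end{assumption}

Assumptions 4 and 5 of~\cite{chang} imply this, with $\sigma_k^2=2\Theta^2\widetilde\sigma_k^2(D_k-B_k)/(B_kD_k^2)$ in their notation.

\begin{assumption}[Mixture Structure]\label{as:mix}
For some $d\ge1$, each session has a set of types $\mathcal C^{(s)}\subseteq\{0,\dots,d\}$, a probability vector $p^{(s)}$ on it, and type losses $f_c^{(s)}$ such that
\[
F^{(s)}=\sum_{c\in\mathcal C^{(s)}}p_c^{(s)}f_c^{(s)}.
\]
There are constants $0\le\omega\le\Gamma\le\Delta$, with $\Delta>0$, and a set $\mathcal W$ containing $\bar w^{(0)},\dots,\bar w^{(S)}$, such that for all $s,s'$, $c\in\mathcal C^{(s)}$, $c'\in\mathcal C^{(s')}$ and $w\in\mathcal W$,
\[
f_c^{(s)}(w)\ge0,\qquad f_c^{(s)}(\bar w^{(0)})\le\Delta,\qquad
|f_c^{(s)}(w)-f_{c'}^{(s')}(w)|\le\begin{cases}\omega,&c=c',\\ \Gamma,&c\ne c'.\end{cases}
\]
\end{assumption}

A type can be a class label, a data source or a cluster of devices. The number of devices is unrestricted, and $\omega$ allows arriving devices to bring fresh data. Under the compact-iterate assumption of~\cite{chang}, every grouping of the devices into types satisfies Assumption~\ref{as:mix}: subtract a common constant, and let $\Gamma=\Delta$ be the range of the losses on the compact set. Treating each distinct local dataset as a type gives $\omega=0$.

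Define the \emph{effective gap}
\begin{equation}\label{eq:DS}
\Delta_S\triangleq\frac{\Delta}{S}+\Gamma^{\frac d{d+2}}\Big(\frac\Delta S\Big)^{\frac2{d+2}}+\omega .
\end{equation}
We also write $\kappa\triangleq(S\Gamma/\Delta)^{1/(d+2)}$. For $\Gamma>0$, the middle term of~\eqref{eq:DS} equals both $\Gamma/\kappa^2$ and $\Delta\kappa^d/S$.

\begin{theorem}[Upper Bound on the Gradient Norm]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:mix} hold, and suppose that
\begin{equation}\label{eq:step}
2\beta\eta e\le1,\qquad 4\beta^2\eta^2e(e-1)\zeta_1\le1 .
\end{equation}
Initialize the sessions by~\eqref{eq:rule}, or by Algorithm~\ref{alg} with $n=\lfloor\kappa/33\rfloor$. There is an absolute constant $C_0$ such that, for all $S,T\ge1$ and every pattern of arrivals and departures,
\begin{equation}\label{eq:main}
\frac1{ST}\sum_{s=1}^S\sum_{t=1}^T\E\|\nabla F^{(s)}(w^{(s,t)})\|^2
\le\underbrace{\frac{4C_0\Delta_S}{\eta eT}}_{\text{(a)}}
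+\underbrace{4\beta\eta\bar\sigma^2}_{\text{(b)}}
+\underbrace{6\beta^2\eta^2(e-1)\sigma^2}_{\text{(c)}}
+\underbrace{4\beta^2\eta^2e(e-1)\zeta_2}_{\text{(d)}} .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1. One Round:} Appendix~\ref{app:round} shows that
\begin{equation}\label{eq:round}
\E\|\nabla F^{(s)}(w^{(s,t)})\|^2\le\frac{4\,\E[F^{(s)}(w^{(s,t)})-F^{(s)}(w^{(s,t+1)})]}{\eta e}+\text{(b)}+\text{(c)}+\text{(d)}.
\end{equation}
\textit{Step 2. All Sessions:} Averaged over $s$ and $t$, the first term on the right is $4\E[\mathsf{Gap}_S]/(\eta eT)$. Theorem~\ref{thm:gap} below gives $\mathsf{Gap}_S\le C_0\Delta_S$ on every sample path.
\end{proof}

The four terms correspond to those of~\cite[Theorem~1]{chang}, whose learning-rate condition for $e\ge2$ implies~\eqref{eq:step}. Terms (c) and (d) have the same order as there. Terms (a) and (b) each gain a factor $e$, and (b) reflects averaging across devices; these gains are standard~\cite{scaffold,fednova}. The new part is $\Delta_S$. In its place, restarting gives $\Delta$ and carrying over the last model gives $\Delta/S+\Gamma$. Neither tends to zero with $S$, while $\Delta_S$ does when $\omega=0$. Optimizing $\eta$ in~\eqref{eq:main} yields
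\begin{equation}\label{eq:tuned}
O\bigg(\frac{\sqrt{\zeta_1}\,\beta\Delta_S}{T}+\bar\sigma\sqrt{\frac{\beta\Delta_S}{eT}}+\Big(\frac{\beta\Delta_S}{T}\Big)^{2/3}\Big(\zeta_2+\frac{\sigma^2}e\Big)^{1/3}\bigg).
\end{equation}

We next show that $\Delta_S$ cannot be improved. Consider sessions in which all devices have the loss $F^{(s)}$. A \emph{gradient method} makes at most $Q$ adaptive queries per session. A query $w$ in session $s$ returns the exact values of the type losses and an unbiased estimate of $\nabla F^{(s)}(w)$ with variance at most $\sigma^2$. By the end of the session the method reports models $w^{(s,1)},\dots,w^{(s,T)}$. It may randomize, remember everything, and know all the weights $p^{(s)}$ in advance. As in the compact-iterate assumption of~\cite{chang}, its queries and models lie within distance $B$ of $\bar w^{(0)}$, where $B<\infty$ is arbitrary.

\begin{theorem}[Lower Bound on the Gradient Norm]\label{thm:lower}
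There is an absolute constant $c_0>0$ with the following property. Fix $d,S,T,Q,B,\beta,\sigma$ and $0\le\omega\le\Gamma\le\Delta$, and let
\[
\varepsilon^2\triangleq\frac{\beta\Delta_S}{Q}+\sigma\sqrt{\frac{\beta\Delta_S}{Q}}.
\]
(i) Suppose that $\varepsilon^2\le\beta\Delta\,d^{-2}(\Delta_S/\Delta)^{11}$. Then there are a dimension $M$ and a distribution over instances satisfying Assumptions~\ref{as:smooth}--\ref{as:mix}, with $\zeta_1=1$, $\zeta_2=0$ and $\mathcal W=\R^M$, on which every gradient method has
\[
\frac1{ST}\sum_{s=1}^S\sum_{t=1}^T\E\|\nabla F^{(s)}(w^{(s,t)})\|^2\ge c_0\,\varepsilon^2 .
\]
(ii) Let $d\ge9$, or let $d\ge5$ and $\sigma=0$. Suppose that $p^{(s)}$ is disclosed only when session $s$ begins. Then the conclusion of (i) holds for all sufficiently large $Q$, even if each query returns such a gradient estimate for every type loss.
\end{theorem}

\begin{proof}
We outline the construction here and give the full proof in Appendix~\ref{app:lower}. The weights sweep repeatedly through about $\kappa^d$ separated cells. Each sweep lowers the loss by $\Gamma/\kappa^2$ and places a fresh hard problem of comparable depth in every cell. The range $\Delta$ allows $\Delta\kappa^2/\Gamma$ sweeps, hence about $S$ sessions. A method could save work by going directly to the last sweep. To prevent this, each sweep lies behind chains whose $j$th link has a coefficient that is affine in the weights and vanishes throughout the $j$th group of sessions.
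\end{proof}

\begin{remark}[Single-Local-Step Case]
For $e=1$, terms (c) and (d) vanish, and tuning $\eta$ gives $O(\beta\Delta_S/T+\bar\sigma\sqrt{\beta\Delta_S/T})$. Regarding the aggregated gradient of a round as one query, this matches Theorem~\ref{thm:lower} with $Q=T$. For $K$ equal devices and general $e$, we have $\bar\sigma^2=\sigma^2/K$ and $Q=KeT$, so the second term of~\eqref{eq:tuned} is also optimal.
\end{remark}

\begin{remark}[Scope of the Theorems]
Let $\Gamma=\Delta$ and $\omega=0$. The gain $S^{2/(d+2)}$ is large only when $\log S\gg d$. Since $c_0$ is absolute, Theorem~\ref{thm:lower} shows that this is unavoidable. If also $\sigma=0$, the condition in (i) holds for $Q\ge d^2S^{20/(d+2)}$. Theorem~\ref{thm:main} applies to shorter sessions too, but we do not claim that it is optimal there, or that terms (c) and (d) are optimal.
\end{remark}

\textbf{Design Implications:} Rule~\eqref{eq:rule} meets the criterion of~\cite{chang} that the initial loss be no larger than that of the previous model. To obtain the rate with few stored models, the server should record both the mixture on which a model was trained and how its loss changes with the mixture. Indexing by the mixture alone, at resolution $1/n$, leaves an error of order $1/n$ per session in the telescoping argument. The index below leaves $1/n^2$.

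\section{Dynamic Initial Model Construction}\label{sec:alg}
Algorithm~\ref{alg} keeps a table of models together with their type losses. It has one resolution parameter $n$. For $n=0$ we define it to carry over the previous model. Below, $n\ge1$ and $\Gamma>0$.

\begin{algorithm}[t]
\caption{Tabulated Least-Loss Initialization}\label{alg}
\begin{algorithmic}[1]
\Require Resolution $n\ge1$, constants $\Delta,\Gamma$, default model $\bar w^{(0)}$, an empty table.
\For{$s=1,\dots,S$}
\State Collect the type set $\mathcal C^{(s)}$ and the weights $p^{(s)}$.
\State Form the candidates: $(\bar w^{(0)},\Delta\mathbf 1)$ and all entries $(w,v)$ with type set $\mathcal C^{(s)}$.
\State Let $w^{(s,1)}$ be the model of a candidate minimizing $\langle p^{(s)},v\rangle$.
\State Train with any FL algorithm to obtain $\bar w^{(s)}$.
\State Collect $v^{(s)}=(f_c^{(s)}(\bar w^{(s)}))_{c\in\mathcal C^{(s)}}$.
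\State Store $(\bar w^{(s)},v^{(s)})$ under the key $(\mathcal C^{(s)},z^{(s)})$ of~\eqref{eq:key}, replacing any entry with that key.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Initial Model Selection (Lines 2--4):} The inner product $\langle p^{(s)},v\rangle$ predicts the current loss of a stored model to within $\omega$. No stored model has to be sent out for evaluation.

\textbf{Table Update (Lines 6--7):} For a type set $\mathcal C$, let $c^\circ$ be its smallest element. For $v\in\R^{\mathcal C}$, put $x_c(v)\triangleq(v_c-v_{c^\circ})/\Gamma$. The key of session $s$ consists of $\mathcal C^{(s)}$ and the integers
\begin{equation}\label{eq:key}
z_c^{(s)}\triangleq\Big\lfloor n\big(d\,p_c^{(s)}-x_c(v^{(s)})+1\big)\Big\rfloor,\qquad c\in\mathcal C^{(s)}\setminus\{c^\circ\}.
\end{equation}
Two sessions with very different weights can share a key. This does no harm, because the cost of passing between them is a difference of potentials, up to a second-order error.

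\begin{theorem}[Bound on the Initialization Gap]\label{thm:gap}
Let Assumption~\ref{as:mix} hold, and let the training inside the sessions be arbitrary. For $n\ge1$ and $\Gamma>0$, the number $N_n$ of distinct keys that occur is at most $(33n)^d$, and Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:budget}
\mathsf{Gap}_S\le\frac{5\Delta N_n}{2S}+\frac{\Gamma}{2n^2}+\omega .
\end{equation}
Rule~\eqref{eq:rule} satisfies~\eqref{eq:budget} for all $n\ge1$ simultaneously. For every $\Gamma\ge0$, both rule~\eqref{eq:rule} and Algorithm~\ref{alg} with $n=\lfloor\kappa/33\rfloor$ have $\mathsf{Gap}_S\le C_0\Delta_S$, where $C_0=2200$.
\end{theorem}

\begin{proof}
For rule~\eqref{eq:rule}, the vectors $v^{(s)}$ and the keys are used only in the analysis.

\textit{Step 1. Counting Keys:} Since $|x_c(v^{(s)})|\le1$, the integers in~\eqref{eq:key} are nonnegative and sum to at most $3nd$. Each type set thus has at most $\binom{3nd+d}{d}\le(11n)^d$ keys. There are $2^{d+1}-1\le3^d$ type sets.

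\textit{Step 2. Comparison with One Earlier Session:} Fix a key $(\mathcal C,z)$, and let $s_1<\dots<s_m$ be the sessions having it. Put $v^0=\Delta\mathbf1$, $v^i=v^{(s_i)}$ and $p^i=p^{(s_i)}$. In session $s_i$, the model belonging to $v^{i-1}$ is a candidate under both rules. Every pair $(w,v)$ with type set $\mathcal C$, including the default pair, satisfies $F^{(s_i)}(w)\le\langle p^i,v\rangle+\omega$. Also, $F^{(s_i)}(\bar w^{(s_i)})=\langle p^i,v^i\rangle$. Under either rule, therefore,
\begin{equation}\label{eq:compare}
F^{(s_i)}(w^{(s_i,1)})-F^{(s_i)}(\bar w^{(s_i)})\le\langle p^i,v^{i-1}-v^i\rangle+\omega .
\end{equation}

\textit{Step 3. A Potential for the Key:} With sums over $c\in\mathcal C\setminus\{c^\circ\}$, define
\[
\Phi(v)\triangleq v_{c^\circ}+\frac\Gamma d\sum_c\Big[\Big(\frac{z_c}n-1\Big)x_c(v)+\frac12x_c(v)^2\Big].
\]
Fix $i\ge1$. By~\eqref{eq:key}, $z_c/n-1+x_c(v^i)=d\,p^i_c-\theta_c$ for some $\theta_c\in[0,1/n)$. Moreover, $\langle p^i,v\rangle=v_{c^\circ}+\Gamma\sum_cp_c^ix_c(v)$ for every $v$. Writing $y_c=x_c(v)-x_c(v^i)$ and expanding the squares gives
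\begin{equation}\label{eq:identity}
\Phi(v)-\Phi(v^i)=\langle p^i,v-v^i\rangle+\frac\Gamma d\sum_c\Big(\frac{y_c^2}2-\theta_cy_c\Big).
\end{equation}
There are at most $d$ summands, each at least $-\theta_c^2/2$. Taking $v=v^{i-1}$, we obtain
\[
\langle p^i,v^{i-1}-v^i\rangle\le\Phi(v^{i-1})-\Phi(v^i)+\frac{\Gamma}{2n^2}.
\]

\textit{Step 4. Telescoping:} The potential differences sum to $\Phi(v^0)-\Phi(v^m)$. Apply~\eqref{eq:identity} with $v=v^0$ and $i=m$. Here $|y_c|\le1$ and $v^m\ge0$, so this sum is at most $\Delta+3\Gamma/2\le5\Delta/2$. Summing~\eqref{eq:compare} over all sessions and keys proves~\eqref{eq:budget}.

\textit{Step 5. Choice of Resolution:} If $\kappa\ge33$, then $n=\lfloor\kappa/33\rfloor\ge\kappa/66$ and $N_n\le\kappa^d$. The right side of~\eqref{eq:budget} is then at most $(2.5+2178)\Gamma/\kappa^2+\omega$. If $\kappa<33$, both rules have $F^{(s)}(w^{(s,1)})\le F^{(s)}(\bar w^{(s-1)})$. Since $|F^{(s)}-F^{(s-1)}|\le\Gamma$ on $\mathcal W$, telescoping gives $\mathsf{Gap}_S\le\Delta/S+\Gamma\le33^2\Delta_S$.
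\end{proof}

\section{Cost Analysis of Algorithm~\ref{alg}}
\begin{itemize}
\item \emph{Computation:} Each device evaluates its loss once per session, at the final model. The server computes at most one inner product of length $d+1$ per table entry.
\item \emph{Communication:} Per session, the server broadcasts the final model once. Each device uploads at most $d+1$ sample counts and $d+1$ loss values.
\item \emph{Storage:} With $n=\lfloor\kappa/33\rfloor\ge1$, the table holds at most $\kappa^d\le S^{d/(d+2)}$ models. If it is limited to $H$ models, where $33^d\le H\le\kappa^d$, then $n=\lfloor H^{1/d}/33\rfloor$ in~\eqref{eq:budget} gives $\mathsf{Gap}_S=O(\Gamma H^{-2/d}+\omega)$.
\end{itemize}
Rule~\eqref{eq:rule} instead evaluates every stored model. In return it needs no knowledge of the types or constants, so its guarantee holds for the best decomposition in Assumption~\ref{as:mix}.

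\textbf{Time-to-Accuracy:} Suppose that each session runs exact gradient descent with step $1/\beta$ until the gradient norm is at most $\epsilon$. Every step lowers the loss by at least $\epsilon^2/(2\beta)$. By Theorem~\ref{thm:gap}, all sessions together take at most $2C_0\beta S\Delta_S/\epsilon^2$ steps. For $\omega=0$, this is the worst-case cost of $O(S^{d/(d+2)})$ training runs.

\section{Conclusion}
Stored models reduce the initialization gap in dynamic FL to $O(\Delta_S)$, however the devices arrive and depart. For long enough sessions, no gradient method gains more. The optimal rate for short sessions, and the least storage that attains $\Delta_S$, remain to be determined.

\appendices

\section{Proof of the One-Round Bound in Theorem~\ref{thm:main}}\label{app:round}
Fix a round, condition on its starting point $w$, and drop the indices $s,t$. Let $w_k^h$ be the model of device $k$ after $h$ local steps. Put
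\[
G^2=\sum_ka_k\|\nabla F_k(w)\|^2,\qquad X_h^2=\sum_ka_k\E\|w_k^h-w\|^2,\qquad X^2=\frac1e\sum_{h=0}^{e-1}X_h^2,\qquad \alpha=\beta\eta\sqrt{e(e-1)}.
\]
Split each stochastic gradient into $\nabla F_k(w)$, the change of the true gradient, and noise. The noise terms are martingale differences, so Minkowski's inequality gives
\[
X_h\le\eta hG+\eta\beta\sum_{i<h}X_i+\eta\sigma\sqrt h\le\eta hG+\eta\beta\sqrt{he}\,X+\eta\sigma\sqrt h .
\]
Over $0\le h<e$, the mean of $h$ is $(e-1)/2$ and the mean of $h^2$ is at most $e(e-1)/3$. Taking root mean squares,
\[
\beta X\le\frac{\alpha G}{\sqrt3}+\frac\alpha{\sqrt2}\,\beta X+\beta\eta\sigma\sqrt{\frac{e-1}2}.
\]
By~\eqref{eq:step}, $\alpha^2\zeta_1\le1/4$, and in particular $(1-\alpha/\sqrt2)^{-2}\le3$. Together with Assumption~\ref{as:dis}, this gives
\begin{equation}\label{eq:drift}
\beta^2X^2\le2\alpha^2G^2+3\beta^2\eta^2(e-1)\sigma^2\le\tfrac12\|\nabla F(w)\|^2+2\alpha^2\zeta_2+3\beta^2\eta^2(e-1)\sigma^2 .
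\end{equation}
Let $\gamma=\eta e$. The next global model is $w^+=w-\gamma(U+\Xi)$, where $U=e^{-1}\sum_{k}\sum_{h<e}a_k\nabla F_k(w_k^h)$ and the noise satisfies $\E\Xi=0$ and $\E\|\Xi\|^2\le\bar\sigma^2/e$. By smoothness,
\begin{align*}
\E F(w^+)&\le F(w)-\gamma\E\langle\nabla F(w),U\rangle+\beta\gamma^2\big(\E\|U\|^2+\bar\sigma^2/e\big)\\
&\le F(w)-\frac\gamma2\|\nabla F(w)\|^2+\frac\gamma2\E\|U-\nabla F(w)\|^2+\gamma\beta\eta\bar\sigma^2 .
\end{align*}
The second line uses polarization and $\beta\gamma\le1/2$. Jensen's inequality gives $\E\|U-\nabla F(w)\|^2\le\beta^2X^2$. Inserting~\eqref{eq:drift}, dividing by $\gamma/4$ and taking total expectations proves~\eqref{eq:round}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Normalization and Parameters}
By rescaling, take $\beta=\Delta=1$ and $\bar w^{(0)}=0$. It suffices to meet the assumptions up to absolute factors, since the losses can then be divided by an absolute constant.

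Let $\delta$ be the largest of the three terms in~\eqref{eq:DS}, so that $\Delta_S/3\le\delta\le1$. We use a small absolute constant $c_1\le1$, fixed in Appendix~\ref{app:large}, and an absolute constant $c_2$ that is small in terms of $c_1$. Set
\[
\lambda^2=c_2\Big(\frac\delta Q+\sigma\sqrt{\frac\delta Q}\Big),\qquad L=\Big\lfloor\frac{c_1\delta}{\lambda^2}\Big\rfloor,\qquad q=\frac{\lambda^2}{\lambda^2+\sigma^2}.
\]
Then $c_2\varepsilon^2/3\le\lambda^2\le c_2\varepsilon^2$. The hypothesis of (i), which also holds in (ii) for large $Q$, gives
\begin{equation}\label{eq:small}
\varepsilon^2\le3^{11}\delta^{11}/d^2 .
\end{equation}
For small $c_2$ we thus have $\lambda^2\le c_1\delta$ and $L\ge c_1\delta/(2\lambda^2)$. If $\sigma^2\le\delta/Q$, then $q\lambda^2\le\lambda^2\le2c_2\delta/Q$. Otherwise $q\lambda^2\le\lambda^4/\sigma^2\le4c_2^2\delta/Q$. In both cases, small $c_2$ ensures
\begin{equation}\label{eq:lucky}
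Qq\le L/8 .
\end{equation}

\subsection{Chains and the Oracle}
Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $g(t)=1/(1+\exp(-t))$ and $b(t)=\max\{-t-1,0\}^2$. For a vector $y$ and coefficients $\alpha_j$, define the chain
\[
\mathrm{Ch}_\alpha(y)=\sum_j\big[b(y_j)-\alpha_j\psi(y_{j-1})g(y_j)\big],\qquad\text{where }\psi(y_0)\triangleq1 .
\]
Its gradient is $O(1)$-Lipschitz when all $|\alpha_j|\le1$. We use two further properties.
\begin{itemize}
\item[(C1)] If $|y_j|<1$, then $\partial_j\mathrm{Ch}_\alpha=-\alpha_j\psi(y_{j-1})g'(y_j)$. This vanishes if $\alpha_j=0$, or if $j>1$ and $y_{j-1}\le1$.
\item[(C2)] Let all $\alpha_j\ge\alpha_*$, where $0<\alpha_*\le1$. If $j$ is the first index with $y_j<2$, then $\partial_j\mathrm{Ch}_\alpha\le-\alpha_*/10$.
\end{itemize}
For (C2), all contributions to the derivative are nonpositive, $g'\ge1/10$ on $[-2,2]$, and $b'\le-2$ on $(-\infty,-2]$.

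A \emph{block} is a vector $z$ of variables, of length $L$ unless stated otherwise. Put
\[
h(z)=\lambda^2\sum_j\psi(z_{j-1}/\lambda)\,g(z_j/\lambda),\qquad \tilde b(z)=\lambda^2\sum_jb(z_j/\lambda),
\]
again with first factor $\psi$ equal to $1$. For length $L$ we have $0\le h\le c_1\delta$, $\|\nabla h\|=O(\sqrt\delta)$ and $\|\nabla^2h\|=O(1)$. Every loss below depends on each block only through a term $\tilde b(z)-\mu h(z)$. The \emph{activities} $\mu\ge0$ do not depend on the blocks, and they sum to at most one.

The \emph{frontier} of a block is the coordinate following the last one with $|z_j|\ge\lambda$, or the first coordinate if there is none. By (C1), partial derivatives beyond the frontier vanish, and the one at the frontier has magnitude at most $\mu\lambda$. As in~\cite{arjevani}, the oracle draws $\xi\sim\mathrm{Bernoulli}(q)$ for each query and multiplies all frontier derivatives by $\xi/q$. The estimate is unbiased, with variance at most $\lambda^2(1-q)/q=\sigma^2$.

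Call a query \emph{lucky} if $\xi=1$. By~\eqref{eq:lucky} and Markov's inequality, with probability at least $1/2$ there are at most $SL/4$ lucky queries in total.

\subsection{Hiding the Coordinates}
Given an instance on $\R^m$, draw independent uniform unit vectors $o_1,\dots,o_m\in\R^{M'}$. Evaluate the instance at $w=(w_1,\dots,w_m)\in\R^{mM'}$ through the coordinates $\langle o_j,w_j\rangle$. A gradient entry $\hat g_j$ is returned as $\hat g_jo_j$. This preserves the assumptions and all gradient norms.

Coordinate $j$ is \emph{revealed} once some answer has $\hat g_j\ne0$. For large $M'$, the following holds with probability at least $7/8$:
\begin{itemize}
\item[(H)] In every query and reported model, all coordinates not yet revealed have magnitude less than $\lambda$.
\end{itemize}
To see this, fix $j$ and condition on all randomness except $o_j$. Consider the modified run in which the $j$th part of every returned gradient is replaced by zero. It produces the same points as the true run, up to and including the query that reveals $j$. In the modified run, each point depends on $o_j$ only through earlier values $\langle o_j,w_j\rangle$. There are at most $A=S(Q+T)$ points. Orthonormalize their parts $w_j$ in order, adding an arbitrary new direction when a part lies in the span of the earlier ones. By rotation invariance and induction, the inner products of $o_j$ with these directions have the law of the first coordinates of a uniform unit vector. The projection of $o_j$ on their span thus has expected squared norm at most $A/M'$. Markov's inequality and a union bound show that (H) fails with probability at most $mAB^2/(M'\lambda^2)$.

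From now on, assume that (H) holds and that at most $SL/4$ queries are lucky. This event has probability at least $3/8$. For (i), it suffices to find $S/4$ sessions in which every reported model has gradient norm $\Omega(\varepsilon)$.

Call a block \emph{finished} once its last coordinate is revealed. We have two facts.
\begin{itemize}
\item[(B1)] A query increases the largest revealed index of a block by at most one, and only if the query is lucky and the block has positive activity.
\item[(B2)] At a reported model where an unfinished block has activity one, the gradient norm is at least $\lambda/10$.
\end{itemize}
Fact (B1) holds because, by (H), the frontier is at most one past the largest revealed index. Fact (B2) follows from (H) and (C2).

\subsection{The Cases $\delta=1/S$ and $\delta=\omega$}
In these cases all types of a session have the same loss. If $\delta=1/S$, use one block of length $SL$ and $F^{(s)}=1+\tilde b(z)-h(z)$. Here $0\le h\le1$, and by (B1) the block is never finished. If $\delta=\omega$, use $S$ blocks and $F^{(s)}=1+\sum_{s'}\tilde b(z_{s'})-h(z_s)$. These losses differ by at most $\omega$, and by (B1) at most $S/4$ blocks are finished. In both cases (B2) completes the proof.

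\subsection{The Main Instance}
It remains to treat $\delta=\Gamma/\kappa^2=\kappa^d/S\ge1/S$. Here $1\le\kappa\le\delta^{-1/2}$. Set
\[
N=\lceil\kappa^d\rceil\le S,\qquad K=\lfloor S/N\rfloor,\qquad r=\frac1{10\kappa},\qquad J=\lceil8/r\rceil,\qquad \nu=\frac1{JK}.
\]
Then $KN\ge S/2$, $K\delta\le1$, $\delta=100\Gamma r^2$ and $\nu\ge\delta/(81\kappa)$.

\textit{Sessions:} A ball of radius $r\sqrt d$ in $\R^d$ has volume at most $(5r)^d$. A maximal $r\sqrt d$-separated subset of $[0,1]^d$ therefore has at least $(2\kappa)^d\ge N$ points. Take $N$ of them and round their first coordinates down to $\{0,1/J,\dots,(J-1)/J\}$. The resulting points $u_1,\dots,u_N$ are $\frac78r\sqrt d$-separated.

For $0\le\ell<K$, let $u_{\ell,i}$ be $u_i$ with $\ell\nu$ added to its first coordinate. Then $u_{\ell,i}\in[0,1]^d$ and $\|u_{\ell,i}-u_i\|\le r/8$. Session $(\ell,i)$ has weights
\[
(p_1,\dots,p_d)=u_{\ell,i}/d,\qquad p_0=1-\textstyle\sum_{c\ge1}p_c,
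\]
and we call $\ell$ its \emph{layer}. A \emph{phase} consists of all sessions for which $u_{\ell,i}$ has a given first coordinate. Each phase lies within one layer. Order the sessions layer by layer, and phase by phase within a layer. The remaining $S-KN$ sessions repeat the last one and are ignored.

Number the phases $\varphi=1,\dots,P$ in order, with layers $\ell(\varphi)$ and first coordinates $t_\varphi$. The $t_\varphi$ are distinct multiples of $\nu$ in $[0,1)$, so $P\le1/\nu$.

\textit{Cells:} The variables are $x\in\R^d$, a block $z_{\ell,i}$ for each session, and a \emph{gate} $y_\varphi\in\R^\varphi$ for each phase. Define
\[
\chi_i(x)=1-\psi\Big(\frac{5\|x-u_i\|}{r\sqrt d}\Big),\qquad G_\ell=\ell\delta+\sum_{i=1}^N\chi_i(x)h(z_{\ell,i}).
\]
The $\chi_i$ have disjoint supports, so $0\le G_0\le G_1\le\dots\le G_{K-1}\le1$ everywhere.

\textit{Gates:} Gate $\varphi$ has the coefficients
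\[
\alpha_{\varphi,j}(p)=\operatorname{sign}(t_\varphi-t_j)\,(p_1-t_j/d)\quad(j<\varphi),\qquad\alpha_{\varphi,\varphi}(p)=1 .
\]
They are affine in $p$ and have magnitude at most one on the simplex. For $j<\varphi$, the coefficient $\alpha_{\varphi,j}$ vanishes throughout phase $j$. In phase $\varphi$, all coefficients of gate $\varphi$ are at least $\nu/d$. The last coordinate of a gate is its \emph{switch}. Let $\psi_\varphi=\psi(y_{\varphi,\varphi})$ and
\[
V_0=0,\qquad V_\varphi=(1-\psi_\varphi)V_{\varphi-1}+\psi_\varphi G_{\ell(\varphi)} .
\]
Thus $V_\varphi$ is a convex combination of $0,G_0,\dots,G_{\ell(\varphi)}$.

\textit{Losses:} Fix a smooth bounded $\vartheta$ with $|\vartheta'|\le1$, bounded $\vartheta''$, and $\vartheta(t)=t$ on $[-2,2]$. The loss at weights $p$ is
\begin{equation}\label{eq:hard}
F_p=C+\Gamma\Big[\frac{\|x\|^2}{2d}-\sum_{c=1}^dp_c\vartheta(x_c)\Big]+\Gamma\nu^2\sum_{\varphi=1}^P\mathrm{Ch}_{\alpha_\varphi(p)}(y_\varphi)+\sum_{\ell,i}\tilde b(z_{\ell,i})-V_P ,
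\end{equation}
where $C$ is an absolute constant. We regard $F_p$ as a function of the coordinates $(x,y/\sqrt\nu,z)$. It is affine in $p$, and the type losses are its values at the vertices of the simplex. They do not depend on the session.

\textit{Verification of the Assumptions:} The gates have at most $\nu^{-2}$ coordinates in total. Hence the type losses differ by $O(\Gamma)$, are nonnegative for large $C$, and are $O(1)$ at the origin.

For smoothness, only $V_P$ needs an argument. We have $\|\nabla\chi_i\|=O(1/(r\sqrt d))$, $\|\nabla^2\chi_i\|=O(1/(r^2d))$ and $\delta\le100r^2$. So each $G_\ell$ has gradient and Hessian of norm $O(1)$, and the same holds for $V_P$ in the variables $(x,z)$. Both $V_P$ and $\nabla_{x,z}V_P$ are affine in each $\psi_\varphi$ and are $O(1)$ for all values of $(\psi_\varphi)\in[0,1]^P$. It follows that the Hessian of $V_P$ in the $P$ switches has $O(1)$ entries and norm $O(P)$, and that the mixed part has norm $O(\sqrt P)$. Passing to the coordinates $y/\sqrt\nu$ multiplies these norms by $\nu$ and $\sqrt\nu$, which makes both $O(1)$.

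\subsection{What the Method Can Reveal}
By (H), an unrevealed gate coordinate has $|y_{\varphi,j}|<\lambda\sqrt\nu\le1$. In particular, an unrevealed switch has $\psi=\psi'=0$, so $V_P$ contributes nothing to its derivative.

For $j<\varphi$, the coordinates $j,\dots,\varphi$ of gate $\varphi$ are still unrevealed at the end of phase $j$. Indeed, by induction on $j$ they are unrevealed when phase $j$ starts. At each query of that phase, the derivative in coordinate $j$ vanishes by (C1), because $\alpha_{\varphi,j}=0$. The derivatives in the later coordinates vanish because their predecessors are unrevealed. Consequently, no switch is revealed before its own phase.

The blocks of layer $\ell$ therefore have zero activity before that layer starts. During layer $\ell$, each query gives positive activity to at most one of them, since the $\chi_i$ have disjoint supports. By (B1), every block that is finished by the end of its own layer uses $L$ lucky queries of that layer, and these queries are distinct for distinct blocks. There are at most $S/4$ such blocks. So in at least $KN-S/4\ge S/4$ sessions $(\ell,i)$, the block $z_{\ell,i}$ is unfinished throughout the session.

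\subsection{The Gradient Is Large}\label{app:large}
Take such a session, let $\varphi$ be its phase, and consider a reported model. The later switches are unrevealed, so $V_P=V_\varphi$ near this model. There are three cases.

\textit{Case 1: $\|x-u_i\|>r\sqrt d/5$.} For $u\in[0,1]$ and every $t$, we have $|t-u\vartheta'(t)|\ge|t-u|/3$. This is immediate for $|t|\le2$, and otherwise follows from $|t|-1\ge(|t|+1)/3$. Hence the second term of~\eqref{eq:hard} has $x$-gradient of norm at least
\begin{equation}\label{eq:locator}
\frac{\Gamma}{3d}\|x-u_{\ell,i}\|.
\end{equation}
In the present case this is at least $\Gamma r/(40\sqrt d)$. On the other hand,
\[
\|\nabla_xV_P\|=O\big(c_1\delta/(r\sqrt d)\big)=O\big(c_1\Gamma r/\sqrt d\big).
\]
Fix $c_1$ so that this is at most $\Gamma r/(80\sqrt d)$. Then $\|\nabla F_p\|\ge\Gamma r/(80\sqrt d)\ge\delta/(800\sqrt d)$.

\textit{Case 2: some $y_{\varphi,j}<2$.} Take the first such $j$. The term $-V_P$ contributes zero to this partial derivative if $j<\varphi$. If $j=\varphi$, it contributes $-\psi'(y_{\varphi,\varphi})(G_\ell-V_{\varphi-1})\le0$. By (C2) and the scaling of $y$,
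\[
\|\nabla F_p\|\ge\sqrt\nu\cdot\Gamma\nu^2\cdot\frac{\nu}{10d}=\Omega\big(\delta^{9/2}\kappa^{-3/2}/d\big)=\Omega\big(\delta^{21/4}/d\big).
\]

\textit{Case 3: neither holds.} Then $\chi_i(x)=1$ and $\psi_\varphi=1$, so the block $z_{\ell,i}$ has activity one. By (B2), $\|\nabla F_p\|\ge\lambda/10$.

By~\eqref{eq:small} and $\lambda^2\ge c_2\varepsilon^2/3$, the gradient norm is $\Omega(\varepsilon)$ in every case. This proves (i).

\subsection{Proof of Part (ii)}
Only the main instance changes. We hide the switches by randomizing the weights. Choose pairwise disjoint closed cubes in $[0,1]^d$, one for each $(\ell,i)$, lying within distance $r/8$ of $u_i$. Give them a common side length $\tau>0$ that does not depend on $Q$. Draw the points $u_{\ell,i}$ independently and uniformly from these cubes.

Treat each layer as one phase with a single switch $y_\ell$, and take $\nu=1/K$. Replace the gate term of~\eqref{eq:hard} by
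\begin{equation}\label{eq:holes}
\sum_\ell\Big[b(y_\ell)-a\,g(y_\ell)\sum_i\big(1-\psi(\|x-u_{\ell,i}\|/\varrho)\big)\Big],\qquad a=\frac\lambda{\sqrt\nu},\qquad\varrho^2=\frac{C_1da}{\Gamma},
\end{equation}
where $C_1$ is a large absolute constant. As $Q\to\infty$ with the other parameters fixed, $\lambda\to0$ and $\varrho$ is proportional to $\sqrt\lambda$. For large $Q$, the balls of radius $2\varrho$ around the $u_{\ell,i}$ are disjoint and $a,\varrho\le1$. Then~\eqref{eq:holes} is $O(1)$-smooth and at least $-1$, and its $x$-gradient has norm $O(a/\varrho)\le\Gamma\varrho/(6d)$. The type gradients now differ only in $x$. The oracle uses the same $\xi$ for all of them, so (H), (B1) and (B2) remain valid.

Under (H), the switch $y_\ell$ can be revealed only by a query whose $x$ lies within $2\varrho$ of some $u_{\ell,i}$. Fix $(\ell,i)$. Until its ball is hit, the run agrees with the run in which that summand is deleted from~\eqref{eq:holes}. In the latter run, the queries before layer $\ell$ are independent of $u_{\ell,i}$. So the probability that some ball is hit before its layer is at most $S^2Q(4\varrho/\tau)^d$. As a function of $Q$, this is of order $Q^{1-d/4}$ if $\sigma=0$ and $Q^{1-d/8}$ otherwise. It is therefore at most $1/8$ for large $Q$. With probability at least $1/4$, we again have no switch revealed before its layer and at least $S/4$ sessions with an unfinished block.

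Consider a reported model in such a session $(\ell,i)$.
\begin{itemize}
\item If $\|x-u_i\|>r\sqrt d/5$, Case~1 gives gradient norm at least $\Gamma r/(80\sqrt d)-\Gamma\varrho/(6d)$.
\item If $\|x-u_i\|\le r\sqrt d/5$ and $\|x-u_{\ell,i}\|>\varrho$, then $\nabla_xV_P=0$, and~\eqref{eq:locator} gives at least $\Gamma\varrho/(6d)$.
\item If $\|x-u_{\ell,i}\|\le\varrho$ and $y_\ell<2$, the argument of Case~2 gives at least $a\sqrt\nu/10=\lambda/10$.
\item Otherwise Case~3 applies.
\end{itemize}
For large $Q$, all these bounds are at least $\lambda/10$. This proves (ii). \qed

\end{document}
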